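# Local Population Decoding under Unknown Translation-Invariant Correlation Has a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

**How much accuracy does a decoder lose by not knowing the neuronal correlation? We study a single response of an odd number $N$ of neurons on a ring. The tuning is known and linearized, with slopes summing to zero. The noise is additive and translation invariant, with nonsingular covariance, and may contain unknown correlations of any order and range. Let $1/I$ be the squared error of the best linear unbiased decoder that knows the covariance. When $N$ is prime or the noise is gaussian, we construct one decoder whose error is $O(\ln N/\sqrt I)$ in probability as $N\to\infty$, uniformly over tunings and noise laws. When no Fourier mode carries more than a fraction $(\ln N)^{-10}$ of $I$, we obtain the exact asymptotic minimax squared error, with the loss truncated at an arbitrarily high level. It is $(\ln N)^2/(\pi^2I)$ for general noise and $\ln N/(4I)$ for gaussian noise. The lower bounds hold for every tuning whose nonconstant Fourier coefficients are all nonzero.**

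## 1 Introduction

A downstream area that reads a population code can hardly be expected to know the joint distribution of its inputs. Wu, Nakahara, and Amari (2001) therefore studied maximum likelihood inference with an unfaithful model (UMLI), in which the tuning is correct and the correlation is omitted. For gaussian noise with uniform or limited-range correlation, they found that UMLI asymptotically matches inference with the faithful model (FMLI). They ended with the expectation that symmetric tuning and translation invariance would preserve this good behavior under more complicated correlations, including those of higher order.

Later work measured the loss incurred by particular unfaithful models (Latham & Nirenberg, 2005; Oizumi, Ishii, Ishibashi, Hosoya, & Okada, 2010). The loss can be severe. With heterogeneous tuning, a readout that ignores correlation may saturate while the available information keeps growing (Shamir & Sompolinsky, 2006; Hendler, Segev, & Shamir, 2026). The failure of one readout, however, does not show that knowledge of the correlation is needed. The underlying question is how well the best decoder without that knowledge can do.

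Two lines of statistical work come close. In regression with stationary errors, one can estimate the noise spectrum and recover the accuracy of generalized least squares (Hannan, 1963; Hidalgo & Robinson, 2002). This requires a regular spectrum and restrictions on higher-order dependence.

The second line concerns independent gaussian observations with a common mean and unknown variances. The estimator of Neyman and Scott (1948), with $n$ observations per variance, has efficiency $(n-2)/n$. A Fourier mode supplies two real observations, which is where this efficiency vanishes. Chierichetti, Dasgupta, Kumar, and Lattanzi (2014) showed that one observation per variance can entail a polynomial loss (see also Han, Shetty, & Shkrob, 2026). The closest result to ours is that of Compton and Valiant (2024). For independent gaussian points in the plane, they attain the known-variance error up to a polylogarithmic factor, with the most precise point omitted from the benchmark. Both coordinates of their mean are unknown, whereas only one is unknown here.

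We assume neither gaussianity, independence of modes, mixing, nor regularity of the spectrum. For linearized tuning on a ring of prime size, translation invariance brings the error within a factor of order $\ln N$ of the best linear decoder that knows the covariance, and this order is optimal. When the information is spread over sufficiently many modes, we also determine the sharp constants. To our knowledge, both the result for general noise and the sharp gaussian result are new.

Section 2.1 specifies the encoding, and section 2.2 introduces a family of unfaithful models. Section 2.3 gives two decoders and their errors. Section 2.4 proves the matching lower bounds. Section 3 compares the results with UMLI and FMLI, and section 4 discusses their scope. Two lemmas are proved in the appendix.

## 2 Population Decoding without Knowledge of the Correlation

**2.1 A Translation-Invariant Encoding Model.** Let $N\ge3$ be odd, and index the neurons modulo $N$. We linearize the tuning about a reference stimulus, as in the appendix of Wu et al. (2001), and subtract the known baseline. The response is then

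$$r_j=x\,d_j+\xi_j,\qquad x\in\mathbb R. \tag{2.1}$$

The slope vector $\mathbf d\ne0$ is known. We assume $\sum_jd_j=0$, the condition that Wu et al. obtained from symmetric tuning.

The noise has mean zero and a finite nonsingular covariance $\Gamma$. Its law does not depend on $x$ and is unchanged by the shift $j\mapsto j+1$. We call such noise *invariant*. A decoder is *blind* if it depends only on $\mathbf r$ and $\mathbf d$. Our benchmark is the linear Fisher information

$$I=\mathbf d^{\mathsf T}\Gamma^{-1}\mathbf d. \tag{2.2}$$

The best linear unbiased decoder that knows $\Gamma$ has squared error $1/I$. For gaussian noise it is FMLI, and $1/I$ is the Cramér-Rao bound.

Let a tilde denote the unitary discrete Fourier transform. Sums over $k$ run over the $K<N/2$ indices $1\le k\le(N-1)/2$ with $\tilde d_k\ne0$. Put

$$Z_k=\tilde r_k/\tilde d_k=x+\rho_ke^{i\varphi_k},\qquad I_k=2/E\rho_k^2 . \tag{2.3}$$

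Since $\Gamma$ is circulant, $I=\sum_kI_k$. If a modulus $\rho_k$ vanishes, give it an independent uniform phase. For gaussian noise the moduli and phases are all independent, $\varphi_k$ is uniform, and $\rho_k^2$ is exponential with rate $I_k/2$.

For general noise the modes may be strongly dependent. We use only the following facts, where $\rho=(\rho_k)$.

**Lemma 1.** *For invariant noise and $j=1,2$,*

$$E[\cos j\varphi_k\cos j\varphi_l\mid\rho]=\tfrac12\delta_{kl}. \tag{2.4}$$

*If $N$ is prime or the noise is gaussian, then also*

$$P(|\sin\varphi_k|\le u\mid\rho)\le u+1/N\qquad(u\ge0). \tag{2.5}$$

*Proof.* Shift the noise by an independent uniform amount. This preserves its law and its moduli, and adds $2\pi ks/N$ to $\varphi_k$, with $s$ uniform modulo $N$. Because $N$ is odd, $j(k+l)$ is never zero modulo $N$, and $j(k-l)$ is zero only for $k=l$. Averaging over $s$ gives equation 2.4.

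For prime $N$, the shifted phase is uniform on $N$ equally spaced points modulo $\pi$. For $u\le1$, the event in equation 2.5 is an arc of length $2\arcsin u\le\pi u$, which gives the bound. The gaussian case is immediate. ∎

Let $w_k=I_k/I$ and $V=\sum_kw_k^2\rho_k^2$. Since $\sum_kw_k=1$, the Cauchy-Schwarz inequality gives, for $\varepsilon\ge0$,

$$\Big(\sum_k\frac1{\rho_k^2+\varepsilon}\Big)^{-1}\le V+\varepsilon\max_kw_k,\qquad EV=\frac2I. \tag{2.6}$$

Throughout, $\ell=\ln N$, and $c,C,C_1,C_2$ are positive absolute constants. Our decoders commute with translations of $x$, so we set $x=0$ when analyzing them. If a step in their definition is undefined, they return the UMLI estimate $\mathbf d\cdot\mathbf r/|\mathbf d|^2$.

**2.2 A Family of Unfaithful Models.** For a candidate stimulus $\theta$ and a scale $\varepsilon>0$, define

$$\beta_k=\frac{\varepsilon}{|Z_k-\theta|^2+\varepsilon},\qquad t_k=-\ln\beta_k,\qquad S(\theta,\varepsilon)=\sum_k\beta_k. \tag{2.7}$$

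Thus $S$ is a smoothed count of the modes within distance $\sqrt\varepsilon$ of $\theta$. It increases with $\varepsilon$, while $S/\varepsilon$ decreases. The modes with $t_k>\ell$ contribute less than 1 to it.

Given a profile $h$ on $[0,\infty)$, take $-\frac12\sum_k\int_0^{t_k}h(t)\,dt$ as an unfaithful log-likelihood. Its derivative in $\theta$, multiplied by $\sqrt\varepsilon$, is

$$U(\theta,\varepsilon)=\sum_kh(t_k)\beta_k\frac{\operatorname{Re}(Z_k-\theta)}{\sqrt\varepsilon}. \tag{2.8}$$

As in Neyman and Scott (1948), each observation is weighted according to its own residual. Write $H=-\sqrt\varepsilon\,\partial_\theta U$. At the true stimulus, differentiation gives

$$U(0,\varepsilon)=\sum_kh\sqrt{\beta_k(1-\beta_k)}\cos\varphi_k,\qquad H(0,\varepsilon)=Q+X, \tag{2.9}$$

$$Q=\sum_k\beta_k[h\beta_k+h'(1-\beta_k)],\qquad X=\sum_k\beta_k(1-\beta_k)(h'-h)\cos2\varphi_k, \tag{2.10}$$

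where $h$ and its derivatives are evaluated at $t_k$. At every $\theta$,

$$\sqrt\varepsilon\,|\partial_\theta t_k|\le1,\qquad \varepsilon|\partial_\theta^2U|\le C\sum_k(|h|+|h'|+|h''|)\beta_k^{3/2}. \tag{2.11}$$

By lemma 1, $G=E[U(0,\varepsilon)^2\mid\rho]$ equals $\frac12\sum_kh^2\beta_k(1-\beta_k)$. The ratio $\varepsilon G/Q^2$ is the generalized Cramér-Rao bound of Wu et al., conditional on the moduli. Set

$$J=2Q-G=\sum_k\beta_k\Big[2h\beta_k+\frac{4h'-h^2}{2}(1-\beta_k)\Big]. \tag{2.12}$$

If $J>0$, then $Q\ge J/2$ and $G/Q^2\le1/J$.

This formula explains the logarithm. To use every mode, we want $4h'-h^2$ to exceed a positive constant. Every such $h$ blows up after a finite interval. But only $0\le t\le\ell$ matters, and on this interval a constant of order $\ell^{-2}$ is possible.

**2.3 The Decoding Error of Blind Decoders.**

*2.3.1 The Case of Arbitrarily Distributed Information.* Use the profile

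$$h_0(t)=\operatorname{arccot}\frac{\ell-t}{2}+\frac{1-e^{-t/2}}{\ell}, \tag{2.13}$$

with arccot taking values in $(0,\pi)$. With $U$ formed from $h_0$, define

$$W(\theta,\varepsilon)=\sum_k\beta_kh_0'(t_k),\qquad T(\theta)=\sup_{\varepsilon>0}\frac{U(\theta,\varepsilon)^2}{(1+W(\theta,\varepsilon))^{3/2}},\qquad A(\theta)=\sum_k\frac1{|Z_k-\theta|^2}.$$

The statistic $T$ measures the imbalance of the residuals over all scales. Testing balance at many scales is an idea used by Compton and Valiant (2024). The statistic $A$ rewards candidates that fit some modes very closely. Our first decoder is

$$\hat x=\arg\max\Big\{\frac{A(\theta)}{(1+T(\theta))^4}:\ T(\theta)\le N^{1/4}\Big\}. \tag{2.14}$$

The feasible set is closed. The objective, which may equal $+\infty$, is upper semicontinuous on it and tends to zero at infinity. Hence a smallest maximizer exists whenever the set is nonempty, and we choose it.

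**Theorem 1.** *In model 2.1 with invariant noise, suppose that $N$ is prime or that the noise is gaussian. For every $z>0$, the blind decoder 2.14 satisfies*

$$P\Big(|\hat x-x|\ge\frac{z\ln N}{\sqrt I}\Big)\le C\big(z^{-1/5}+N^{-1/4}\big). \tag{2.15}$$

*The constant does not depend on $N$, $\mathbf d$, $x$, or the noise law.*

The proof rests on the following lemma, which says that a wrong candidate can look balanced only if few modes are precise enough to expose it.

**Lemma 2.** *For every odd $N$ and every invariant noise, there is a random variable $B\ge1+T(0)$ with $E[B\mid\rho]\le C$ such that, simultaneously for all $\theta\ne0$,*

$$S(0,\theta^2)\le C_1\ell^2(T(\theta)+B)^2,\qquad \#\{k:\rho_k\le4|\theta|\}\le C_1\ell\,(T(\theta)+B)^2. \tag{2.16}$$

*Proof of theorem 1.* Condition on $\rho$. Put $a=z\ell/\sqrt I$ and $a_j=2^ja$ for $j\ge0$. Let

$$\mathcal K_j=\{k:a_j/2\le\rho_k\le4a_j\},\qquad n_j=|\mathcal K_j|.$$

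Call $j$ relevant if $S(0,a_j^2)\le4C_1\ell^2\sqrt N$. Each mode belongs to at most four of the sets $\mathcal K_j$. A mode with $\rho_k\le4a_j$ contributes at least $1/17$ to $S(0,a_j^2)$. Therefore the sum of $n_j$ over relevant $j$ is at most $C\ell^2\sqrt N$.

Integrating equation 2.5 gives

$$E[\min(\sin^{-2}\varphi_k,v^2)\mid\rho]\le2v+v^2/N.$$

Markov's inequality, applied to the sum of these truncated variables, yields

$$P\Big(\sum_{k\in\mathcal K_j}\sin^{-2}\varphi_k>v^2\ \Big|\ \rho\Big)\le\frac{2n_j}{v}+\frac{n_j}N.$$

No independence is needed for this step.

Fix $1\le b\le N^{1/4}$, and take $v=2^{j/2}bn_j$ for each nonempty relevant set. Outside an event of conditional probability at most $C/b+C\ell^2N^{-1/2}$, we have

$$B\le b,\qquad\sum_{k\in\mathcal K_j}\sin^{-2}\varphi_k\le2^jb^2n_j^2\quad\text{for all relevant }j. \tag{2.17}$$

Assume equation 2.17. The true stimulus is then feasible, and its objective is at least $A(0)/b^4\ge1/(Vb^4)$, by equation 2.6.

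Now let $\theta$ be feasible, with $a_j\le|\theta|<2a_j$. Lemma 2 shows that $j$ is relevant. For $k\notin\mathcal K_j$ we have $|Z_k-\theta|^2\ge(\rho_k^2+\theta^2)/5$. For $k\in\mathcal K_j$ we have $|Z_k-\theta|^2\ge a_j^2\sin^2\varphi_k/4$. Using equation 2.16 and $T+B\le b(1+T)$, we get

$$A(\theta)\le\frac{5S(0,\theta^2)}{\theta^2}+\frac{4\cdot2^jb^2n_j^2}{a_j^2}\le\frac{C_2\ell^2b^6}{a^2}(1+T(\theta))^4.$$

So every feasible $\theta$ with $|\theta|\ge a$ has a smaller objective than the true stimulus, provided that $C_2b^{10}IV<z^2$. Choose

$$b=\min\{N^{1/4},\,[z^2/(2C_2IV)]^{1/10}\}.$$

It follows that

$$P(|\hat x|\ge a\mid\rho)\le C\big[(IV)^{1/10}z^{-1/5}+N^{-1/4}\big],$$

a bound that is trivial if this choice gives $b<1$. Finally, $E(IV)^{1/10}\le2^{1/10}$. ∎

*2.3.2 The Case of Diffuse Information.* Call the information *diffuse* if

$$\max_kI_k\le I/(\ln N)^{10}. \tag{2.18}$$

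Subject to this condition, the spectrum may be arbitrarily irregular. We use one of two profiles on $[0,\ell]$:

$$h_1(t)=\frac{2\pi}{\ell+2}\tan\frac{\pi(t+1)}{2(\ell+2)},\qquad h_2(t)=\frac4{\ell+1-t}. \tag{2.19}$$

Both profiles and their first two derivatives are bounded there by an absolute constant. Extend them to $C^2$ functions on $[0,\infty)$ with the same property.

The second decoder is a one-step estimator in the sense of Le Cam (1956). Let $m=\ell^9$, and define a scale $\varepsilon_*(\theta)$ by

$$\varepsilon_s(\theta)=\inf\{\varepsilon>0:S(\theta,\varepsilon)\ge s\},\qquad\ln\varepsilon_*(\theta)=\frac1m\int_{2m}^{3m}\ln\varepsilon_s(\theta)\,ds. \tag{2.20}$$

These scales are finite for large $N$, since condition 2.18 implies $K\ge\ell^{10}$. The averaging makes $\varepsilon_*$ stable under small changes of $\theta$.

Let $\bar x$ be the point of $\{\theta:T(\theta)\le\sqrt\ell\}$ nearest to the UMLI estimate, taking the smaller in a tie. Here $T$ is still formed from $h_0$. Put $\bar\varepsilon=\varepsilon_*(\bar x)$. Return $\bar x$ if $\bar\varepsilon=0$, and otherwise return

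$$\hat x=\bar x+\sqrt{\bar\varepsilon}\,\frac{U(\bar x,\bar\varepsilon)}{H(\bar x,\bar\varepsilon)}, \tag{2.21}$$

with $U$ and $H$ formed from $h_1$ or $h_2$.

**Theorem 2.** *In model 2.1, consider either of these cases:*

*(a) all invariant noise laws with diffuse information, with $h=h_1$ and $\eta_N=\pi^2/(\ln N)^2$;*

*(b) the gaussian laws among them, with $h=h_2$ and $\eta_N=4/\ln N$.*

*For every $b>0$, as $N\to\infty$ through odd integers, the blind decoder 2.21 satisfies*

$$\limsup_N\ \sup_{\mathbf d,\,x,\,\mathrm{noise}}E\min\{\eta_NI(\hat x-x)^2,\ b\}\le1. \tag{2.22}$$

It suffices to treat an arbitrary sequence of tunings and laws in the class. Write $\varepsilon=\varepsilon_*(0)$, which is a function of $\rho$, and evaluate $S,Q,G,J$ at $(0,\varepsilon)$. If $\varepsilon>0$, then $2m\le S\le3m$.

**Lemma 3.** *The probability that $\varepsilon=0$ and $\hat x\ne0$ tends to zero. On the event $\{\varepsilon>0,\ J\ge\ell^{13/2}\}$,*

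$$\sqrt{J/\varepsilon}\;\hat x=Y+o_p(1),\qquad E[Y^2\mid\rho]\le1. \tag{2.23}$$

*Proof of theorem 2.* By lemma 3, we need only consider $\varepsilon>0$.

(a) On $[0,\ell]$,

$$\frac{4h_1'-h_1^2}2=\frac{2\pi^2}{(\ell+2)^2}\le2h_1.$$

The modes with $t_k>\ell$ contribute $O(1)$ to equation 2.12. Hence

$$J\ge\frac{2\pi^2S}{(\ell+2)^2}-C=(2-o(1))\eta_NS,$$

which exceeds $\ell^{13/2}$ for large $N$. Equations 2.6 and 2.18 give

$$\frac\varepsilon S\le V+\varepsilon\ell^{-10}\le V+\frac3\ell\,\frac\varepsilon S. \tag{2.24}$$

Thus $\eta_NI\varepsilon/J\le(1+o(1))IV/2$. Since $IV$ and $Y$ are bounded in probability, lemma 3 yields

$$\eta_NI\hat x^2\le(IV/2)Y^2+o_p(1).$$

The first term has expectation at most 1, by conditioning on $\rho$. Truncation at $b$ makes the contribution of the second tend to zero.

(b) On $[0,\ell]$ we have $4h_2'=h_2^2$ and $2h_2\ge8/(\ell+1)$. With $S_2(\varepsilon)=\sum_k\beta_k^2$,

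$$J\ge\frac{8S_2(\varepsilon)}{\ell+1}-C. \tag{2.25}$$

We first locate $\varepsilon$. Equation 2.24 gives $I\varepsilon=O_p(\ell^9)$. The density of $\rho_k^2$ is at most $I_k/2$. For deterministic $v$, splitting at $\rho_k^2=Nv$ therefore gives $ES(0,v)\le Iv\ell+1$. By Markov's inequality and $S\ge2m$, with probability tending to one,

$$\ell^{15/2}\le I\varepsilon\le\ell^{19/2}.$$

For deterministic $v$ in this range, $I_kv\le\ell^{-1/2}$. So, uniformly in $v$,

$$ES_2(v)=\sum_k\frac{I_kv}2\int_0^\infty\frac{e^{-I_kvu/2}}{(1+u)^2}\,du=(1-o(1))\frac{Iv}2.$$

The summands of $S_2$ are independent and lie in $[0,1]$, so its variance is at most its mean. Apply Chebyshev's inequality, with relative deviation $1/\ell$, on a geometric grid of ratio $1+1/\ell$ covering the range. There are $O(\ell\ln\ell)$ grid points, each with failure probability $O(\ell^{-11/2})$. Monotonicity of $S_2$ then gives $S_2(\varepsilon)\ge(1-o_p(1))I\varepsilon/2$.

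By equation 2.25, $J\ge(1-o_p(1))\eta_NI\varepsilon$, which exceeds $\ell^{13/2}$ with probability tending to one. Lemma 3 now gives $\eta_NI\hat x^2\le Y^2+o_p(1)$. ∎

**2.4 A Lower Bound for All Blind Decoders.**

**Theorem 3.** *In model 2.1, fix for each odd $N$ a tuning with $\tilde d_k\ne0$ for all $1\le k\le(N-1)/2$. In either case of theorem 2, every sequence of blind decoders satisfies, for every $b>0$,*

$$\liminf_N\ \sup_{|x|\le1,\,\mathrm{noise}}E\min\{\eta_NI(\hat x-x)^2,\ b\}\ge1-2/b. \tag{2.26}$$

*In case (a), for all large $N$, there are also a stimulus and a noise law for which*

$$P\big(|\hat x-x|\ge\ln N/(7\sqrt I)\big)\ge1/2.$$

Letting $b\to\infty$ shows that both constants in theorem 2 are exact. The last assertion shows that the order in theorem 1 is optimal over the class of invariant laws.

*Proof.* Let $L=\ell-\sqrt\ell$. Independently for each mode, draw a rotation-invariant law on $\mathbb C$ from a prior specified below, and let $Z_k-x$ have that law. Give the constant mode independent standard gaussian noise. Every outcome of these draws defines invariant noise.

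Write $\tau$ for the random value of $I_k$, $p$ for the density of $Z_k-x$ averaged over the prior, and $\mathcal F$ for the Fisher information of $p$ under real shifts. If $u=\pm\ln|z|^2+\text{const}$, polar coordinates give

$$\mathcal F=\frac12\int\frac{|\nabla p|^2}{p}=2\pi\int\frac{(dp/du)^2}{p}\,du. \tag{2.27}$$

*The prior in case (a).* With $u=\ln|z|^2$, let $p$ equal a normalizing constant $p_0$ for $u\le0$, equal $p_0\cos^2(\pi u/2L)$ for $0\le u\le L$, and vanish beyond. The squared cosine is familiar from minimizing Fisher information on an interval (Bickel, 1981).

This $p$ is a mixture of the uniform law on the unit disk, for which $\tau=4$, and uniform laws on circles, for which $\tau=2/|z|^2$. Use this mixture as the prior. Then $\mathcal F=\pi^3p_0/L$, while the circles alone give $E\tau\ge\pi p_0L$. Hence

$$\mathcal F\le(\pi^2/L^2)\,E\tau.$$

*The prior in case (b).* Use gaussian laws with $\tau=e^{s-L}$, where $s$ has density proportional to $se^{-s}$ on $[0,L]$. With $u=L-\ln(|z|^2/2)$,

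$$p=\frac{E\tau}{2\pi}F(u),\qquad F(u)=\int_0^L\frac{2s}{L^2}\exp(-e^{s-u})\,ds.$$

The function $F$ is the convolution of $F_0(u)=\min(1,u_+^2/L^2)$ with the Gumbel probability density. By the Cauchy-Schwarz inequality, this convolution cannot increase $\int F'^2/F$. Therefore

$$\mathcal F\le E\tau\int\frac{F_0'^2}{F_0}\,du=(4/L)\,E\tau.$$

*The information inequality.* In both cases $\mathcal F\le(1+o(1))\eta_NE\tau$ and $e^{-L}\le\tau\le4$. Thus $I\ge Ke^{-L}\ge e^{\sqrt\ell}/3$, and every sampled law is diffuse for large $N$. Put $\bar I=KE\tau$. Since $\operatorname{Var}I\le4\bar I$, we have $I/\bar I\to1$ in probability.

Give $x$ the density $g(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The joint score

$$\Lambda=\partial_x\ln\Big[g(x)\prod_kp(Z_k-x)\Big]$$

satisfies $E\Lambda^2=K\mathcal F+\pi^2\le(1+o(1))\eta_N\bar I$.

We apply the van Trees argument (Gill & Levit, 1995) to a clipped error. Let $D=\sqrt{\eta_N\bar I}\,(\hat x-x)$, let $\chi$ clip its argument to $[-\sqrt b,\sqrt b]$, and put $R=E\chi(D)^2$. Integration by parts in $x$ gives

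$$E[\chi(D)\Lambda]=\sqrt{\eta_N\bar I}\;P(D^2<b).$$

Consequently,

$$P(D^2<b)^2\le(1+o(1))R. \tag{2.28}$$

We may assume $b>2$ in equation 2.26. Since $P(D^2\ge b)\le R/b$, either $R\ge1$ or $R\ge(1-1/b)^2-o(1)$. The loss is bounded, so $\bar I$ may be replaced by $I$ at a cost $o(1)$. A supremum is at least the prior average, which proves equation 2.26.

Equation 2.28 and $R\le b$ also give $P(|D|<\sqrt b)\le\sqrt b+o(1)$ for every $b>0$. Taking $\sqrt b=0.46>\pi/7$ proves the last assertion. ∎

## 3 Performance Comparison

**3.1 The Case for the Worst Correlation.** In model 2.1, UMLI is linear and unbiased, as is maximum likelihood under any fixed gaussian model. Such a decoder has squared error at least $\sum_k|v_k|^2/I_k$, with fixed weights satisfying $\sum_k\operatorname{Re}v_k=1$. Choose a mode with $v_k\ne0$, let $I_k\to0$, and give every other mode information 1. For the tunings of theorem 3 and large $N$, the information stays diffuse, while the ratio of the squared error to $1/I$ diverges.

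For these tunings and diffuse information, the fractions of $I$ that can be guaranteed asymptotically are as follows.

| Decoder | Gaussian noise | General invariant noise |
|---|---|---|
| Best linear decoder, covariance known | $1$ | $1$ |
| Best blind decoder | $4/\ln N$ | $\pi^2/(\ln N)^2$ |
| UMLI, or any fixed gaussian model | $0$ | $0$ |

Allowing nongaussian noise thus costs a further factor $(4/\pi^2)\ln N$ in squared error.

**3.2 The Case for Heterogeneous Tuning.** The failure of UMLI does not need an irregular spectrum. Consider a simple version of the setting of Shamir and Sompolinsky (2006). Let $|\tilde d_1|^2=N/4$, representing a common sinusoidal slope. Let $|\tilde d_k|^2=1$ for $2\le k\le(N-1)/2$, representing differences between neurons. Take gaussian noise with

$$\Gamma_{ij}=\delta_{ij}+\gamma\,[1+\cos(2\pi(i-j)/N)],\qquad\gamma>0. \tag{3.1}$$

Then $I_1\to1/\gamma$ and $I_k=2$ for $k\ge2$, so the information is diffuse and FMLI has squared error asymptotic to $1/N$. The squared error of UMLI is $\mathbf d^{\mathsf T}\Gamma\mathbf d/|\mathbf d|^4$, which tends to $\gamma/9$. Decoder 2.21 achieves $\ln N/(4N)$ or better in the sense of theorem 2, using no more prior knowledge than UMLI.

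These are worst-case guarantees. UMLI is exactly optimal for white gaussian noise, and smoothing the estimated spectrum can be preferable when the spectrum is known to be regular.

## 4 Conclusions and Discussions

For local decoding on a ring, under the conditions of theorems 1 and 2, translation invariance can replace knowledge of the covariance at a logarithmic cost. Theorem 3 shows that this cost cannot be avoided. The expectation of Wu et al. (2001) about higher-order correlation therefore holds in a modified form, with a nonlinear decoder that weights each mode by its residual on the current trial.

The argument for general noise does not require correlations to decay. It covers, for example, a fixed activity pattern placed at a random position on the ring, provided that the resulting covariance is nonsingular. All Fourier phases are then locked together, but the orthogonality in lemma 1 survives.

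The results have several limits.

- The noise is additive and independent of the stimulus, and the tuning is linearized. For gaussian noise and curved tuning, probabilities change by at most $\frac12|\Gamma^{-1/2}\mathbf e|$, where $\mathbf e$ is the linearization remainder, by the total variation bound for a gaussian shift. We do not treat large errors caused by curvature.
- For nongaussian noise, a decoder that knows the entire law may do better than $1/I$. Our comparison is with knowledge of all pairwise correlations in a linear readout.
- The exponent in condition 2.18 has not been optimized, and theorem 2 is not a numerical prediction for small populations.
- We make no claim about computational cost. Whether a recurrent network can realize these decoders remains open.

## Appendix: Proofs of Lemmas 2 and 3

**A.1 Proof of Lemma 2.** Write $h=h_0$. It is positive and bounded, and

$$h'(t)=\frac2{4+(\ell-t)^2}+\frac{e^{-t/2}}{2\ell}. \tag{A.1}$$

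We need four inequalities:

$$|h''|\le h'/2,\qquad h'\le2h,\qquad h^2\le Ch'\ \ (t\le\ell),\qquad e^{-t/2}h\le Ch'. \tag{A.2}$$

The first holds separately for each term of equation A.1. The second and third follow from $\ell\ge1$, from $\operatorname{arccot}u\ge(1+u^2)^{-1/2}$, and from $\operatorname{arccot}u\le(\pi/2)(1+u^2)^{-1/2}$ for $u\ge0$. For the fourth, use $h\le C/\ell$ when $t\le\ell/2$. When $t>\ell/2$, use $|\ell-t|\le t$ and $e^{-t/2}\le C/(4+t^2)$.

Evaluate all quantities at $\theta=0$, and let a dot denote differentiation in $\ln\varepsilon$. Then $\dot\beta_k=\beta_k(1-\beta_k)$ and $\dot W=\sum_k\dot\beta_k(h'-h'')$, so

$$\frac12\sum_k\dot\beta_kh'\le\dot W\le\frac32W. \tag{A.3}$$

Define

$$B=1+\sup_\varepsilon\frac{U^2+X^2}{(1+W)^{3/2}}.$$

The coefficients of the cosines in $U$ and $X$, and their dotted derivatives, are bounded by $Ch\sqrt{\dot\beta_k}$. Let $\Phi$ be either $U/(1+W)^{3/4}$ or $X/(1+W)^{3/4}$. Lemma 1 and equations A.2 and A.3 give

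$$E[\Phi^2+\dot\Phi^2\mid\rho]\le\frac{C\sum_kh^2\dot\beta_k}{(1+W)^{3/2}}\le\frac{C\dot W}{(1+W)^{3/2}}+C\sum_k\dot\beta_k\mathbf 1\{\beta_k<1/N\}.$$

The integral of the right side over $\ln\varepsilon$ is at most $C(2+K/N)$. Since $\Phi\to0$ as $\varepsilon\to\infty$, we have $\sup\Phi^2\le\int(\Phi^2+\dot\Phi^2)\,d\ln\varepsilon$. Hence $E[B\mid\rho]\le C$.

Next let $|\theta|=\delta\sqrt\varepsilon$ with $\delta\le1$, and continue to write $W=W(0,\varepsilon)$. By equation 2.11 and $|h''|\le h'/2$, we have $W(\theta',\varepsilon)\le e^{3/2}W$ for all $|\theta'|\le|\theta|$. Equations 2.11 and A.2 then bound $\varepsilon|\partial_\theta^2U|$ by $CW$ on this interval. Also $Q\ge W/2$, since $h\ge h'/2$. Taylor's theorem gives

$$|U(\theta,\varepsilon)|\ge\delta W/2-C\delta^2W-|U(0,\varepsilon)|-|X|.$$

Fix an absolute $\delta\le1$ so small that $C\delta\le1/4$. For any $\theta\ne0$, take $\varepsilon=\theta^2/\delta^2$. Then

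$$\delta W/4\le C\big(\sqrt{T(\theta)}+\sqrt B\big)(1+W)^{3/4}.$$

Since $B\ge1$ and $W$ increases with $\varepsilon$,

$$W(0,\theta^2)\le C(T(\theta)+B)^2.$$

Finally, $h'\ge c/\ell^2$ on $[0,\ell]$, so $S(0,\theta^2)\le C\ell^2W(0,\theta^2)+1$. A mode with $\rho_k\le4|\theta|$ has $\beta_k\ge1/17$ at scale $\theta^2$. By the second term of equation A.1, it contributes at least $c/\ell$ to $W(0,\theta^2)$. These two observations give equation 2.16. ∎

**A.2 Proof of Lemma 3.** Work on the event $B\le\sqrt\ell$, whose probability tends to one. The initial estimate $\bar x$ then exists, because $T(0)\le\sqrt\ell$.

*Accuracy of the initial estimate.* If $\bar x\ne0$, lemma 2 gives $S(0,\bar x^2)\le C\ell^3<m$ for large $N$. Thus $\bar x^2\le\varepsilon_m(0)$. Since $S(0,v)/v$ decreases in $v$, we get $m/\varepsilon_m(0)\le C\ell^3/\bar x^2$. In all cases, therefore,

$$|\bar x|\le C\ell^{-3}\sqrt{\varepsilon_m(0)}\le C\ell^{-3}\sqrt\varepsilon. \tag{A.4}$$

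If $\varepsilon_m(0)=0$, then $\bar x=0$ and $\bar\varepsilon=\varepsilon$. In particular, $\varepsilon=0$ implies $\hat x=0$. Assume from now on that $\varepsilon>0$.

*Stability of the scale.* We claim that

$$|\ln(\bar\varepsilon/\varepsilon)|\le C\ell^{-3}. \tag{A.5}$$

Only the case $\varepsilon_m(0)>0$ remains. Let $\kappa$ clip its argument to $[2m,3m]$. Fubini's theorem applied to equation 2.20 gives

$$m\ln(\bar\varepsilon/\varepsilon)=\int_0^\infty\big[\kappa(S(0,v))-\kappa(S(\bar x,v))\big]\frac{dv}v.$$

By equation 2.11, $|\ln S(\bar x,v)-\ln S(0,v)|\le|\bar x|/\sqrt v$. Both counts are therefore below $2m$ at $v=\varepsilon_m(0)$, and the integrand vanishes for smaller $v$. For larger $v$, the bracket is at most $Cm|\bar x|/\sqrt v$ in absolute value. Integration and equation A.4 prove the claim.

*The Newton step.* On the region $|\theta|\le C\ell^{-3}\sqrt\varepsilon$, $|\ln(v/\varepsilon)|\le C\ell^{-3}$, we have $S(\theta,v)=O(m)$. Because $h,h',h''$ are bounded, $\sqrt v\,\partial_\theta H$ and $v\,\partial_vH$ are also $O(m)$ there. Lemma 1 gives $E[X^2\mid\rho]\le Cm$. Hence

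$$H(\bar x,\bar\varepsilon)=Q+O_p(\sqrt m)+O(m\ell^{-3})=Q+O_p(\ell^6). \tag{A.6}$$

Taylor expansion about $\bar x$ gives

$$U(\bar x,\bar\varepsilon)+\frac{\bar x}{\sqrt{\bar\varepsilon}}H(\bar x,\bar\varepsilon)=U(0,\bar\varepsilon)+O(m\ell^{-6}). \tag{A.7}$$

By equation 2.9 and lemma 1, $E[(v\,\partial_vU(0,v))^2\mid\rho]\le Cm$ on the same range of $v$, and this range is determined by $\rho$. Integrating $|v\,\partial_vU(0,v)|$ over it with respect to $\ln v$ shows that

$$U(0,\bar\varepsilon)-U(0,\varepsilon)=O_p(\ell^{-3}\sqrt m)=O_p(\ell^{3/2}). \tag{A.8}$$

Substituting equations A.6 to A.8 into equation 2.21, we obtain

$$\frac{\hat x}{\sqrt{\bar\varepsilon}}=\frac{U(0,\varepsilon)+O_p(\ell^3)}{Q+O_p(\ell^6)}.$$

When $J\ge\ell^{13/2}$, the inequality $Q\ge J/2$ implies $\ell^6/Q\to0$ and $\ell^3\sqrt J/Q\to0$. Set $Y=\sqrt J\,U(0,\varepsilon)/Q$ on this event and $Y=0$ elsewhere. On the event, $E[Y^2\mid\rho]=JG/Q^2\le1$. Together with equation A.5, this proves equation 2.23. ∎
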